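# On the Price of Order Independence in Grounding Normal Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grounding algorithm of Kaminski and Schaub instantiates the components of a logic program in an order that the program determines only in part. The choice affects the output and even termination. We ask what it costs to do as well as the best order without knowing it. For safe normal programs, we give an order-independent algorithm that stores no ground rules, terminates whenever some order does, and outputs an equivalent program contained in the output of every order. Its work, measured in grounding steps and generated rule instances, is within a factor of $O(k\log k)$ of the best order. Here, $k\ge 2$ bounds the number of positive components inside a strongly connected component. This factor is optimal among all strategies, including randomized ones, that use the grounding of a component as a black box. Under the Strong Exponential Time Hypothesis, no algorithm of any kind attains a factor of $k^{1-\varepsilon}$ in running time. Selecting a good order in advance is NP-hard already for $k=2$.

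## 1 Introduction

In Answer Set Programming (ASP), a program with variables is first *grounded*, and a solver then searches for the stable models of the resulting propositional program. Kaminski and Schaub (2023) give a formal account of the first phase, modeled on the grounder *gringo*. Their algorithm splits a program into components and instantiates each of them once, using the atoms found to be certain or possible so far. Where components depend on each other through negation, it has to pick an order. As they point out, shuffling the rules of a program may therefore change its grounding.

The effect can be drastic. Consider the following program:

$$
\begin{array}{ll}
p(0) & (r_0)\\
a\leftarrow\neg p(0) & (r_1)\\
b\leftarrow\neg a & (r_2)\\
p(f(X))\leftarrow p(X)\wedge\neg b\qquad & (r_3)
\end{array}
$$

The last three rules form a negative cycle, so the algorithm may process them in any of six orders. With $r_1,r_2,r_3$, it finds that $a$ is false, that $b$ is certain, and that $r_3$ needs no instance. With each of the other five orders, it instantiates $r_3$ forever.

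This raises the question: *can a grounder do as well as the best order without knowing it, and at what price?*

The obvious approaches are unsatisfactory. Trying all orders in parallel may multiply the work by a factorial. Committing to any component whose grounding terminates is wrong, since $r_2$ terminates at once but must not come first. Removing superfluous rules afterward presupposes a finite grounding, and does not save the work of producing it.

We answer the question for safe normal programs, that is, programs with function symbols, comparisons and negation but without aggregates. Work is measured by the number of grounding steps and generated rule instances, including discarded ones. Let $k\ge2$ bound the number of positive components inside a strongly connected component of the program. Our main result is an order-independent algorithm whose output is contained in that of *every* order and whose work is $O(k\log k)$ times that of the *best* order. In particular, it terminates as soon as one order does. We also prove a matching lower bound of $\Omega(k\log k)$ for strategies that see the predicates of the rules and the derived atoms, but otherwise treat the grounding of a component as a black box. To our knowledge, no grounder has so far come with such a guarantee relative to the best order.

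The paper proceeds as follows.

Section 2 fixes notation. Section 3 isolates the grounding of one component as a *step* that can be repeated. The key fact is that a step never becomes larger when it is given more precise information.

Section 4 rules out two alternative goals. Choosing a good order is NP-hard, even for $k=2$. And no algorithm grounds all programs that have a finite well-founded model.

Section 5 presents the algorithm, which restarts steps under budgets of varying size, and Section 6 gives the lower bounds. Besides the bound for black-box strategies, we show that an almost linear factor is unavoidable for arbitrary algorithms, unless the Strong Exponential Time Hypothesis fails.

Section 7 considers two other measures of work. We discuss earlier work in Section 8 and conclude in Section 9. Proofs are given in Appendix A.

## 2 Foundations

### 2.1 Programs and their models

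A *rule* has the form $h\leftarrow b_1\wedge\dots\wedge b_n$, where $h$ is an atom and each $b_i$ is an atom, a negated atom, or a comparison between terms. It is *safe* if each of its variables occurs in a positive body atom. Throughout, a *program* is a finite set of safe rules. We write $|P|$ for the length of a program $P$. Logarithms are binary.

We let $\mathrm{Inst}(P)$ be the set of ground instances of rules in $P$ whose comparisons hold. Instances of different rules count as different. For an instance $g$, we write $H(g)$ for its head, and $B^+(g)$ and $B^-(g)$ for its positive and negated body atoms. We extend $H$ to sets of instances.

For a set $X$ of ground atoms, $S_P(X)$ is the least set $Y$ that contains $H(g)$ for all $g\in\mathrm{Inst}(P)$ with $B^+(g)\subseteq Y$ and $B^-(g)\cap X=\emptyset$. The *stable models* of $P$ are the fixed points of $S_P$.

Pairs of sets of *certain* and *possible* atoms are ordered by precision: $(I,J)\le_p(I',J')$ if $I\subseteq I'$ and $J'\subseteq J$. The *well-founded model* $(I^*,J^*)$ of $P$ is the $\le_p$-least fixed point of $(I,J)\mapsto(S_P(J),S_P(I))$. It satisfies $I^*\subseteq J^*$, and it is *finite* if $J^*$ is. For $C\subseteq P$, let

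$$C^*=\{g\in\mathrm{Inst}(C)\mid B^+(g)\subseteq J^*,\ B^-(g)\cap I^*=\emptyset\}.$$

Thus, $P^*$ is the simplification of $P$ by its well-founded model, and $H(P^*)=J^*$.

**Proposition 1** (Kaminski and Schaub 2023, Section 2.5). *Let $P$ be a program and $P^*\subseteq Q\subseteq\mathrm{Inst}(P)$.*

*Then, $P$ and $Q$ have the same well-founded and stable models.*

### 2.2 Instantiation sequences

A rule $r$ *depends* on a rule $r'$ if the head predicate of $r'$ occurs in the body of $r$. It depends *positively* on $r'$ if that predicate occurs in a positive body atom of $r$. We call the strongly connected components of the dependency graph *blocks*, and those of the positive dependency graph simply *components*. Each block is a union of components.

A *sequence* for $P$ lists each component once, such that

- the components of each block are consecutive,
- each block comes after the other blocks on which it depends, and
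- each component comes after the other components on which it depends positively.

These are the refined instantiation sequences of Kaminski and Schaub (2023, Section 5). The introductory program has the blocks $\{r_0\}$ and $\{r_1,r_2,r_3\}$, and each of its rules is a component.

## 3 Grounding steps

We want to ground a component more than once. We therefore keep the atoms contributed by different components apart.

**Definition 1.** A *state* is a partial function $K$ mapping components $C$ to pairs $K(C)=(I_C,J_C)$ of sets of ground atoms over the head predicates of $C$.

A component is *done* in $K$ if $K$ is defined on it. It is *ready* in $K$ if all other components on which it depends positively are done. We write $K\preceq K'$ if every component $C$ done in $K$ is done in $K'$ and satisfies $K(C)\le_p K'(C)$.

**Definition 2.** Let $C$ be ready in $K$. Let $I$ and $J$ be the unions of the sets $I_D$ and $J_D$, respectively, over all done components $D\ne C$. A predicate is *open* if it is a head predicate of $C$ or of a component that is not done. Let $C'$ consist of the rules of $C$ without negated atoms over open predicates.

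The *step* for $C$ from $K$ is the pair $(F,G)$ where

- $F$ is the least set containing every $g\in\mathrm{Inst}(C')$ with $B^+(g)\subseteq I\cup H(F)$ and $B^-(g)\cap J=\emptyset$, and
- $G$ is the least set containing every $g\in\mathrm{Inst}(C)$ with $B^+(g)\subseteq J\cup H(G)$ and $B^-(g)\cap(I\cup H(F))=\emptyset$.

Its *size* is $1+|G|$ and its *work* is $1+|F|+|G|$.

*Merging* the step into a state replaces the entry $(I_C,J_C)$ by $(I_C\cup H(F),\,J_C\cap H(G))$. If $C$ is not yet done, it creates the entry $(H(F),H(G))$.

Merging moves a state upward in $\preceq$, and the result of merging several steps does not depend on their order.

A step consists of the two calls to `GroundComponent` that Kaminski and Schaub (2023, Section 6) make for each component. The first call produces $F$ and thereby certain atoms. The second produces $G$ and thereby possible atoms. From a finite state, semi-naive evaluation generates the instances of each call one by one while storing only atoms. If a call has infinitely many instances, it keeps generating them.

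**Definition 3.** Let $\sigma=(C_1,\dots,C_n)$ be a sequence and $K_0$ be the empty state. Let $(F_j,G_j)$ be the step for $C_j$ from $K_{j-1}$, and let $K_j$ result from merging it into $K_{j-1}$.

The *output* of $\sigma$ is $G^\sigma=\bigcup_jG_j$, and its *work* is the total work of its steps. We write $\mathrm{opt}(P)$ for the least work of a sequence for $P$.

These notions make sense for infinite sets as well. The original algorithm terminates on $\sigma$ exactly if the work of $\sigma$ is finite, and it then returns $G^\sigma$. In this case, we say that $\sigma$ *terminates*.

A state is *sound* if $I_C\subseteq I^*$ and $H(C^*)\subseteq J_C$ for every done component $C$. Steps preserve soundness, however often they are repeated.

**Proposition 2.** *Let $K$ be a sound state, $C$ be ready in $K$, and $(F,G)$ be the step for $C$ from $K$.*

*Then, $H(F)\subseteq I^*$ and $F\subseteq C^*\subseteq G$.*

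Hence, merging such a step into any sound state gives a sound state. Moreover, the work of the step is at most twice its size.

**Proposition 3.** *Let $K\preceq K'$ be states and $C$ be ready in $K$. Let $(F,G)$ and $(F',G')$ be the steps for $C$ from $K$ and $K'$, respectively.*

*Then, $F\subseteq F'$ and $G'\subseteq G$.*

Thus, grounding a component too early does no lasting harm, provided that it is grounded again later.

**Example 1.** In the introductory program, take the steps for $r_0$, $r_2$ and $r_1$, in this order. The entries of $r_2$ and $r_1$ are then $(\emptyset,\{b\})$ and $(\emptyset,\emptyset)$, and the step for $r_3$ is infinite. A second step for $r_2$ improves its entry to $(\{b\},\{b\})$. Afterward, the step for $r_3$ has size $1$.

## 4 Obstacles

One might hope to leave the grounding algorithm unchanged and to compute a good sequence beforehand. This is hard even if each block offers at most two choices.

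**Theorem 4.** *Consider programs with at most two components per block.*

*(a) It is NP-hard to decide whether such a program has a terminating sequence.*

*(b) Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm selects, for every such program $P$ without function symbols, a sequence $\sigma$ with $|G^\sigma|\le 2^{|P|^{1-\varepsilon}}\cdot\min_{\sigma'}|G^{\sigma'}|$.*

Alternatively, one might ignore sequences and aim directly at $P^*$, which depends on no order and is finite whenever the well-founded model is. This goal is out of reach.

**Proposition 5.** *No algorithm computes, for every program with a finite well-founded model, a finite ground program with the same stable models.*

The best sequence is thus a benchmark that is hard to find. The next section shows that, unlike $P^*$, it can nevertheless be matched.

## 5 Algorithms

Our basic operation is a *round*. It attempts the steps of all ready components of a block, whether done or not, from the same state and with the same budget $b$.

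**Algorithm 1: Grounding a block under a budget**

```
1  function Round(B, K, b)
2    foreach component C of B that is ready in K do
3      run the step for C from K, and abandon it as soon as
       one of its two calls has generated b instances
4    return K merged with all steps that have finished
```

An abandoned step is charged one unit plus the number of instances it has generated. By Proposition 2, a step from a sound state finishes under a finite budget $b$ exactly if its size is at most $b$. In either case, its work is at most $2b$.

Suppose that some sequence grounds a block of $k$ components with steps of sizes $c_1,\dots,c_k$. By Proposition 3, we keep up with this sequence if our rounds include one with budget at least $c_1$, a later one with budget at least $c_2$, and so on. We need not know which component is meant, since each round attempts all of them.

However, the sizes are unknown, too. Running $k$ rounds with budget $c_1+\dots+c_k$ would cost a factor of $k^2$. Instead, we make large budgets rare. Let $\rho(t)$ be the largest power of two dividing $t$, so that $\rho$ takes the values $1,2,1,4,1,2,1,8,\dots$

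**Algorithm 2: Grounding programs**

```
1  function GroundFair(P)
2    K ← the empty state
3    foreach block B of P, in a topological order, do
4      k ← the number of components of B
5      for u = 1, 2, 4, 8, ... do
6        for t = 1, ..., 3k do K ← Round(B, K, u·ρ(t))
7        K ← Round(B, K, k·u)
8        if k steps have finished in Line 7 and their sizes
         sum to at most k·u then break
9      for t = 1, ..., k do K ← Round(B, K, ∞),
       and for t = k output the instances of the second calls
```

Lines 5–8 search for a state from which the whole block is cheap to ground. Line 9 then catches up with the precision of all sequences, including expensive ones. Instances are passed to the output in the last round and dropped in all others. So, like the original algorithm, `GroundFair` stores atoms but no ground rules.

**Theorem 6.** *Let $P$ be a program.*

*(a) The termination, output and work of `GroundFair`$(P)$ do not depend on the topological order in Line 3, nor on the order in which components and instances are enumerated.*

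*If `GroundFair`$(P)$ terminates with output $Q$, then*

*(b) $P^*\subseteq Q\subseteq G^\sigma$ for every sequence $\sigma$, and*

*(c) $P$ and $Q$ have the same well-founded and stable models.*

For a block $\mathcal B$, let $s(\mathcal B)$ be the minimum, over all sequences, of the total size of the steps for the components of $\mathcal B$. Different blocks may attain their minima with different sequences.

**Theorem 7.** *Let $P$ be a program such that $s(\mathcal B)$ is finite for every block $\mathcal B$.*

*Then, `GroundFair`$(P)$ terminates, and its work on a block $\mathcal B$ with $k$ components is at most $30\,k\log(6k)\cdot s(\mathcal B)$.*

**Corollary 8** (Main result). *Let $P$ be a safe normal program with at most $k$ components per block, and suppose that some sequence for $P$ terminates.*

*Then, `GroundFair`$(P)$ terminates with work at most $30\,k\log(6k)\cdot\mathrm{opt}(P)$. Its output is independent of the order of the rules, is contained in the output of every sequence, and has the same well-founded and stable models as $P$.*

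The factor depends neither on the number of blocks nor on the number of facts. For a fixed encoding, it is a constant over all sets of input facts.

**Example 2.** The running example of Kaminski and Schaub (2023) consists of the facts $u(1),u(2),v(2),v(3)$ and the rules

$$
\begin{array}{ll}
p(X)\leftarrow\neg q(X)\wedge u(X)\qquad & x\leftarrow\neg p(1)\\
q(X)\leftarrow\neg p(X)\wedge v(X) & y\leftarrow\neg q(3).
\end{array}
$$

Each sequence recognizes exactly one of $p(1)$ and $q(3)$ as certain, and so drops exactly one of the rules for $x$ and $y$. When `GroundFair` reaches Line 9 for the block of $p$ and $q$, both components are done. Both atoms then become certain, and both rules are dropped.

The same effect lets `GroundFair` terminate on some programs that have no terminating sequence at all. The proof of Theorem 4 supplies examples.

## 6 Lower bounds

We first consider strategies that, like Algorithm 2, only decide which steps to run and for how long. The *skeleton* of a program is the list of its rules with all terms erased. It determines the dependencies, components and blocks.

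**Definition 4.** A *scheduler* is given the skeleton of a program and maintains a current state, which is initially empty. It repeatedly makes one of the following moves:

- It *starts* the step for a ready component from the current state.
- It *advances* a started step. It is then told the head of the next instance and the call producing it or, if no instance is left, that the step has finished.
- It *merges* a finished step into the current state.

The scheduler *succeeds* when all components are done. Its *work* is the number of advances until then, and is infinite if it never succeeds.

A scheduler may use randomness, unlimited memory and unlimited computation. It may keep any number of steps suspended, even for the same component, and it may adapt to everything it has been told. Both the original algorithm and `GroundFair` can be run as schedulers.

**Theorem 9.** *Let $k\ge8$ be a power of two.*

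*Then, for every scheduler there are programs $P$ with at most $k$ components per block and with arbitrarily large finite $\mathrm{opt}(P)$ on which its expected work is at least*

$$\frac{k\,(\log k-2)}{2048}\cdot\mathrm{opt}(P).$$

Together with Corollary 8, this shows that the optimal factor for schedulers is $\Theta(k\log k)$.

The programs in the proof use one unary function symbol and hide about $\log k$ chains of components. Finishing one member of a chain makes the step for the next member finite. All chains have the same total size, but they range from one long step to many short ones. Only one chain, which the scheduler cannot recognize, makes all remaining steps finite. Following a chain requires probing many components for each of its members, and probes suited to one chain give little help with most of the others.

An algorithm that inspects the rules is not bound by Theorem 9. Still, it is unlikely to avoid an almost linear factor. We use the Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001). It implies that, for every $\gamma>0$, satisfiability of CNF formulas with $n$ variables and $m$ clauses cannot be decided in time $2^{(1-\gamma)n}\mathrm{poly}(n,m)$.

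**Theorem 10.** *Assume SETH, and let $0<\varepsilon\le1$ and $c\ge2$. Consider programs $P$ without function symbols and with at most one positive body atom per rule. Let $k$ be the largest number of components in a block of $P$, and $z$ be the length of its longest component.*

*Then, no deterministic algorithm computes, for every such $P$, a ground program with the same stable models in time*

$$O\big(k^{1-\varepsilon}\cdot\mathrm{opt}(P)\cdot z^c+|P|^c\big).$$

The restriction on rule bodies shows that the difficulty does not come from joins.

## 7 Refinements

### 7.1 Counting partial matches

The number of instances ignores the effort spent on matches that fail halfway through a rule body. To account for it, fix for each rule an order of its body in which every variable first occurs in a positive atom. A *partial match* of a call is one of its rules together with a ground instance of a prefix of the body, such that the comparisons in the prefix hold and its atoms pass the tests of Definition 2. These are essentially the prefix firings of McAllester (2002).

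**Proposition 11.** *Let size, work and budgets count partial matches instead of instances, with each call generating each of its partial matches once.*

*Then, Theorems 6 and 7 and Corollary 8 remain valid.*

### 7.2 Storing rules

Theorem 9 charges a scheduler whenever it generates an instance again. If instances are stored and only distinct ones are counted, the logarithm disappears.

To see this, replace Lines 5–8 of Algorithm 2 by a loop that runs rounds until all components of the block are done. In these rounds, a step is abandoned as soon as it generates an instance that has never been generated before, and this instance is stored.

**Proposition 12.** *Let $P$ be a program such that $s(\mathcal B)$ is finite for every block $\mathcal B$.*

*Then, the modified algorithm terminates and satisfies Theorem 6(b) and (c). On a block $\mathcal B$ with $k$ components, it generates at most $k\cdot s(\mathcal B)$ distinct instances.*

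This is a bound on the number of stored rules, not on running time.

### 7.3 Blocks with one component

A step never reads the entry of its own component. For a block with one component, Lines 5–8 can therefore be skipped without changing the output. With this shortcut, `GroundFair` coincides with the original algorithm on stratified programs.

## 8 Related work

Our setting is that of Kaminski and Schaub (2023), from whom we take sequences, the two calls forming a step, and Proposition 1. They show by example that the output depends on the sequence. Gebser et al. (2016) had already noted that the order determines which negative literals must be treated as recursive. Wittocx et al. (2010) stress the importance of the grounding order when ground-level propagation is used to derive bounds. Calimeri et al. (2008) define finitely ground programs by requiring a finite instantiation for *every* component ordering, in a closely related framework. Corollary 8 needs only one terminating sequence and bounds the work relative to it.

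Other work enlarges the class of programs that can be handled finitely. Gerlach et al. (2024) discard atoms that belong to no stable model. They also show that consistency is undecidable for programs with finitely many stable models, all of them finite. Proposition 5 uses a similar machine simulation under the stronger assumption of a finite well-founded model. Riguzzi and Swift (2014) relate the termination of a tabled top-down procedure to finite well-founded models. We have not compared their definitions with ours. By Proposition 5, finiteness in the sense of Section 2 cannot alone guarantee that a grounder terminates.

Repeating bottom-up computations to gain precision underlies the alternating fixpoint (Van Gelder 1993) and the algorithms of Kemp et al. (1991). That extra applications of monotone operators do no harm is the principle of chaotic iteration (see Apt 1999). The additional difficulty here is that a premature application may be arbitrarily expensive or infinite. Heuristics for ordering body literals (Leone et al. 2001) and for decomposing rules (Calimeri et al. 2019) act within rules and are complementary to our algorithm.

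Giving equal total effort to budgets of all scales is the idea behind the universal restart strategy of Luby et al. (1993). The embedding in Lemma 14 below is a simple case of the one behind universal trees (Jurdziński and Lazić 2017; Czerwiński et al. 2019). Summing over scales, as in the proof of Theorem 9, is also familiar from lower bounds in both areas. Growing budgets have been used to compete with the best plan for a database query (Dutt and Haritsa 2014; Trummer et al. 2019). What is specific to grounding is that Proposition 3 lets one series of restarts simulate all sequences at once, and that the lower bound must be realized by programs against an adaptive observer. The splitting of variables in the proof of Theorem 10 is standard in reductions from satisfiability (cf. Williams 2005).

## 9 Conclusion

For safe normal programs, the dependence of grounding on the order of rules can be removed without storing ground rules. A single algorithm terminates whenever some sequence does and outputs only rules that every sequence outputs. Its work is within a factor of $O(k\log k)$ of the best sequence, although finding that sequence is NP-hard. No scheduler does asymptotically better, and under SETH no deterministic algorithm reduces the factor to $k^{1-\varepsilon}$.

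Our lower bounds carry over to any extension of the language that treats normal rules in the same way. We have not proved the upper bound for programs with aggregates, which would require counterparts of Propositions 2 and 3 that account for aggregate elements. We have also neither optimized the constants nor evaluated the algorithm experimentally. It remains open whether an algorithm that inspects ground rules can save the logarithmic factor in running time.

## Appendix A Proofs

**Proof of Proposition 2.** Let $I$, $J$ and $C'$ be as in Definition 2. Soundness gives $I\subseteq I^*$. Every atom of $J^*$ belongs to $H(D^*)$ for some component $D$. If its predicate is not open, then $D$ is done and differs from $C$. By soundness,

$$\text{every atom of }J^*\text{ whose predicate is not open belongs to }J.\tag{1}$$

*The set $F$.* Let $g\in\mathrm{Inst}(C')$ satisfy $B^+(g)\subseteq I^*$ and $B^-(g)\cap J=\emptyset$. By (1), $B^-(g)\cap J^*=\emptyset$. Hence, $H(g)\in S_P(J^*)=I^*$. Since $I^*\subseteq J^*$, we also have $g\in C^*$. Induction over the construction of $F$ now yields $H(F)\subseteq I^*$ and $F\subseteq C^*$.

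*The set $G$.* We have $J^*=\bigcup_nY_n$, where $Y_0=\emptyset$ and $Y_{n+1}=\{H(g)\mid g\in P^*,\ B^+(g)\subseteq Y_n\}$. We show by induction on $n$ that every $g\in C^*$ with $B^+(g)\subseteq Y_n$ belongs to $G$.

Let $a\in B^+(g)$. Then $n>0$, and $a=H(g')$ for some component $D$ and some $g'\in D^*$ with $B^+(g')\subseteq Y_{n-1}$. If $D=C$, then $a\in H(G)$ by the induction hypothesis. Otherwise, $C$ depends positively on $D$, so $D$ is done and $a\in J$ by soundness. Furthermore, $B^-(g)$ is disjoint from $I^*\supseteq I\cup H(F)$. Thus, $g\in G$. As bodies are finite, $C^*\subseteq G$ follows. ∎

**Proof of Proposition 3.** Let $(I,J)$ and $(I',J')$ be the sets of Definition 2 for $K$ and $K'$. We have $I\subseteq I'$, and a predicate that is not open for $K$ is not open for $K'$.

Consider a predicate that is not open for $K$ or occurs in a positive body atom of $C$. Every component $D\neq C$ having it as a head predicate is done in $K$. In the first case this holds by definition, and in the second because $C$ is ready. Since $K\preceq K'$,

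$$\text{every atom of }J'\text{ over such a predicate belongs to }J.\tag{2}$$

By (2) and $I\subseteq I'$, induction over the construction of $F$ gives $F\subseteq F'$. Hence, $I\cup H(F)\subseteq I'\cup H(F')$. With this and (2), induction over the construction of $G'$ gives $G'\subseteq G$. ∎

**Proof of Theorem 4.** Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_n$ and $m$ nonempty clauses. Take the rules

$$
\begin{array}{ll}
a_i(1)\leftarrow\neg b_i(0),\quad b_i(1)\leftarrow\neg a_i(0)\qquad & \text{for }1\le i\le n,\\
c_j\leftarrow a_i(1) & \text{if clause }j\text{ contains }x_i,\\
c_j\leftarrow b_i(1) & \text{if clause }j\text{ contains }\neg x_i,\\
\mathit{sat}\leftarrow c_1\wedge\dots\wedge c_m.
\end{array}
$$

The two rules for $x_i$ form a block with two components. All other blocks, including those added below, consist of one rule.

In any sequence, the earlier of the two rules for $x_i$ negates an open predicate, so its head does not become certain. The head of the later one does, because neither $a_i(0)$ nor $b_i(0)$ is ever possible. Let $x_i$ be true if $a_i(1)$ is the certain atom. In this way, each sequence determines an assignment, and every assignment arises. The atom $\mathit{sat}$ becomes certain exactly if this assignment satisfies $\varphi$.

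*Property (a).* Add $p(0)$ and $p(f(X))\leftarrow p(X)\wedge\neg\mathit{sat}$. A sequence then terminates exactly if it makes $\mathit{sat}$ certain.

*Property (b).* Let $h$ be the length of $\varphi$. Add instead the facts $e(0)$ and $e(1)$ and the rule

$$p(X_1,\dots,X_h)\leftarrow e(X_1)\wedge\dots\wedge e(X_h)\wedge\neg\mathit{sat}.$$

A sequence outputs $O(h)$ rules if it makes $\mathit{sat}$ certain, and at least $2^h$ rules otherwise. As $|P|=O(h\log h)$, we have $2^{|P|^{1-\varepsilon}}\cdot O(h)<2^h$ for large $h$. So, for large satisfiable $\varphi$, the selected sequence determines a satisfying assignment. This decides satisfiability in polynomial time. ∎

On the program in (a), Line 9 of `GroundFair` makes both $a_i(1)$ and $b_i(1)$ certain. So `GroundFair` terminates even if $\varphi$ is unsatisfiable and no sequence does.

**Proof of Proposition 5.** It is undecidable whether a deterministic two-counter machine halts from empty counters (Minsky 1967). Given such a machine with initial state $q_0$ and halting state $q_1\ne q_0$, represent its configurations by atoms $c_q(f^i(0),f^j(0))$. Take the rules

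$$c_{q_0}(0,0),\qquad \mathit{halt}\leftarrow c_{q_1}(X,Y),\qquad \mathit{stop}\leftarrow\neg\mathit{halt}.$$

An increment of the first counter becomes $c_{q'}(f(X),Y)\leftarrow c_q(X,Y)\wedge\neg\mathit{stop}$. A decrement with zero test becomes the two rules $c_{q'}(X,Y)\leftarrow c_q(f(X),Y)\wedge\neg\mathit{stop}$ and $c_{q''}(0,Y)\leftarrow c_q(0,Y)\wedge\neg\mathit{stop}$. The second counter is treated alike. Let $R$ be the set of atoms representing the run of the machine.

If the machine halts, then $J^*\subseteq S_P(\emptyset)=R\cup\{\mathit{halt},\mathit{stop}\}$ is finite, and $R\cup\{\mathit{halt}\}$ is a stable model.

If it does not halt, then $\mathit{halt}\notin S_P(\emptyset)$. So $\mathit{halt}$ belongs neither to a stable model nor to $J^*$. Hence, $\mathit{stop}\in I^*$, and $J^*=\{c_{q_0}(0,0),\mathit{stop}\}$.

The well-founded model is finite in both cases. From a finite ground program with the same stable models, we could decide whether some stable model contains $\mathit{halt}$, and thus whether the machine halts. ∎

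All states arising in Algorithm 2 are finite, are sound by Proposition 2, and increase with respect to $\preceq$. The next lemma compares them with the states of a sequence.

**Lemma 13.** *Let $C_j$, $K_j$ and $(F_j,G_j)$ be as in Definition 3, and let $K\succeq K_{j-1}$.*

*Then, $C_j$ is ready in $K$, and its step $(F,G)$ from $K$ satisfies $G\subseteq G_j$. If this step finishes in a round from $K$, then the resulting state $K'$ satisfies $K'\succeq K_j$.*

**Proof.** The component $C_j$ is ready in $K_{j-1}$ and hence in $K$. Proposition 3 gives $F_j\subseteq F$ and $G\subseteq G_j$. If the step is merged, then

$$K_j(C_j)=(H(F_j),H(G_j))\le_p(H(F),H(G))\le_pK'(C_j).$$

On all other components, $K_j$ agrees with $K_{j-1}$, and $K_{j-1}\preceq K\preceq K'$. ∎

**Proof of Theorem 6.**

*Property (a).* Whether a step finishes within a budget, its work, and its result depend only on the sets $F$ and $G$. All steps of a round start from the same state, and the order of merging is irrelevant. So a round is independent of the order of enumeration.

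A step for $C$ is determined by the entries of the components on which $C$ depends. The processing of a block is therefore determined by the final entries of the other blocks on which it depends. Induction along the acyclic dependency relation between blocks shows that it is the same for every topological order.

*Property (b).* Proposition 2 gives $P^*\subseteq Q$. Fix a sequence $\sigma$, with notation as in Definition 3. By (a), we may assume that Line 3 visits the blocks in the order of $\sigma$. We prove the following invariant:

$$\text{when the block }C_{i+1}\cup\dots\cup C_{i+k}\text{ is entered, the state satisfies }K\succeq K_i.\tag{3}$$

It holds for the first block. Suppose that it holds for some block and that the loop in Line 5 is left. All $k$ steps have then finished in Line 7. By Proposition 3, all later steps for this block are finite, so they finish in Line 9. By Lemma 13 and induction on $t$, the state after the $t$-th round of Line 9 is $\succeq K_{i+t}$. For $t=k$, this is (3) for the next block.

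The last round starts from a state $\succeq K_{i+k-1}$, and $K_{i+k-1}\succeq K_{j-1}$ for $i<j\le i+k$. By Lemma 13, the output for $C_j$ is contained in $G_j$. Hence, $Q\subseteq G^\sigma$.

*Property (c).* This follows from (b) and Proposition 1. ∎

The proof of (3) for a block only requires that the earlier blocks have been completed. It does not require $\sigma$ to terminate.

**Lemma 14.** *Let $u,c_1,\dots,c_k$ be positive integers with $c_1+\dots+c_k\le ku$.*

*Then, there are $1\le t_1<\dots<t_k\le3k$ with $u\,\rho(t_j)\ge c_j$ for all $j$. Moreover, $\sum_{t=1}^{3k}\rho(t)\le3k\log(6k)$.*

**Proof.** Let $a_j$ be the least number among $1,2,4,\dots$ with $ua_j\ge c_j$. Then $a_j\le1+2c_j/u$, and so $\sum_ja_j\le3k$. Let $t_0=0$, and let $t_j$ be the least multiple of $a_j$ greater than $t_{j-1}$. We have $\rho(t_j)\ge a_j$ and $t_j\le t_{j-1}+a_j$. Thus, $t_k\le3k$.

For each power of two $a\le3k$, at most $3k/a$ numbers $t\le3k$ satisfy $\rho(t)=a$. There are at most $\log(6k)$ such powers. ∎

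**Proof of Theorem 7.** We use induction along the dependencies between blocks. Let $\mathcal B$ be a block with $k$ components, let $s=s(\mathcal B)$, and let $\sigma$ attain this minimum. Note that $s\ge k$.

We may assume that $\sigma$ places before $\mathcal B$ only blocks on which $\mathcal B$ depends, directly or indirectly. Indeed, moving all other blocks behind $\mathcal B$, in the same relative order, gives a sequence with the same steps. By the proof of Theorem 6(a), we may also assume that Line 3 follows $\sigma$. The earlier blocks are completed by the induction hypothesis, so (3) holds for $\mathcal B=C_{i+1}\cup\dots\cup C_{i+k}$.

*Termination.* Let $c_j=1+|G_{i+j}|$, so that $\sum_jc_j=s$. Consider an iteration of Line 5 with $ku\ge s$, and take $t_1<\dots<t_k$ from Lemma 14. We claim that the state after round $t_j$ of Line 6 is $\succeq K_{i+j}$. By (3) and induction on $j$, this round starts from a state $\succeq K_{i+j-1}$. By Lemma 13, its step for $C_{i+j}$ has size at most $c_j\le u\,\rho(t_j)$. So the step finishes, and Lemma 13 proves the claim.

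Line 7 thus starts from a state $\succeq K_{i+k}$. By Lemma 13, all $k$ components are ready, and their steps have sizes at most $c_1,\dots,c_k$. Hence, the test in Line 8 succeeds.

*Work.* Let $\bar u$ be the last value of $u$. Either $\bar u=1$, or the test failed for $\bar u/2$ and so $k\bar u/2<s$. In both cases, $k\bar u<2s$. The values $ku$ of all iterations therefore sum to less than $4s$.

A round with budget $b$ has work at most $2kb$. By Lemma 14, one iteration of Line 5 has work at most

$$2ku\cdot3k\log(6k)+2k\cdot ku=\big(6\log(6k)+2\big)\,k\cdot ku.$$

All iterations together have work at most $(24\log(6k)+8)\,ks$.

By Line 8 and Proposition 3, the steps of each round in Line 9 have total size at most $k\bar u$. By Proposition 2, the $k$ rounds have work at most $2k\cdot k\bar u<4ks$. The total is at most $(24\log(6k)+12)\,ks\le30\,k\log(6k)\,s$. ∎

**Proof of Corollary 8.** The size of a step is at most its work, so $\sum_{\mathcal B}s(\mathcal B)\le\mathrm{opt}(P)<\infty$. Apply Theorems 6 and 7. ∎

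**Proof of Theorem 9.** Let $N=k/2$ and $L=\log k-2$, so that $N=2^{L+1}$. Let $M\ge8N$ be any multiple of $N$. For each *level* $0\le\ell<L$, let $m_\ell=M/2^\ell$.

*The programs.* Choose pairwise distinct numbers $x_{\ell,j}\in\{1,\dots,N\}$, for $0\le\ell<L$ and $1\le j\le2^\ell$, uniformly at random. There are $2^L-1<N/2$ of them. Let $x_{\ell,0}=0$. Choose a level $\lambda$ uniformly and independently, and let $e=x_{\lambda,2^\lambda}$.

For $i=x_{\ell,j}$ with $j\ge1$, let $\kappa_i=x_{\ell,j-1}$ and $t_i=f^{m_\ell-1}(0)$. For all other $i\in\{1,\dots,N\}$, let $\kappa_i=-1$ and $t_i=0$. With a further constant $a$, the program consists of the fact $d(0)$ and, for $1\le i\le N$, the fact $p_i(0)$ and the rules

$$
\begin{array}{ll}
p_i(f(X))\leftarrow p_i(X)\wedge X\ne t_i\wedge\neg d(e)\qquad & (W_i)\\
p_i(f(t_i))\leftarrow p_i(t_i)\wedge\neg d(\kappa_i)\wedge\neg d(e) & (W_i)\\
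d(i)\leftarrow\neg p_i(a). & (D_i)
\end{array}
$$

All these programs have the same skeleton. Each fact is a block, and the $2N=k$ components $W_i$ and $D_i$ form one further block.

*The steps.* Since $p_i(a)$ is never derived, the second call for $D_i$ always yields its single instance. The first call yields it exactly if $W_i$ and the fact $p_i(0)$ are done. In particular, $d(i)$ can become certain only after a step for $W_i$ has finished.

The first call for $W_i$ is always empty: either $d$ is open, or $D_e$ is done and $d(e)$ is possible. If $d(e)$ is certain when the step starts, the second call is empty, too. Otherwise, the step behaves as follows.

> (∗) It reports the heads $p_i(f(0)),p_i(f^2(0)),\dots$ If $i=x_{\ell,j}$ and $d(x_{\ell,j-1})$ was certain at its start, then it reports $m_\ell-1$ heads and finishes at its $m_\ell$-th advance. Otherwise, it never finishes.

*The best sequence.* After the facts, take $W_i$ and then $D_i$ for $i=x_{\lambda,1},\dots,x_{\lambda,2^\lambda}$ in turn, followed by all other components. The steps for these $W_i$ have total work $2^\lambda m_\lambda=M$. Afterward, $d(e)$ is certain, so every other $W_i$ has work $1$. Each fact and each $D_i$ has work at most $3$. Hence,

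$$\mathrm{opt}(P)\le M+7N+3\le2M.$$

Conversely, some $i$ has $\kappa_i=-1$, and a step for this $W_i$ can finish only if $d(e)$ is certain. So every successful scheduler must first finish $W_e$, and by (∗) all earlier $W_{x_{\lambda,j}}$. In particular, $\mathrm{opt}(P)\ge M$.

*The idealized run.* Fix the random bits of the scheduler. Consider the run in which all steps for the $W_i$ have an empty first call and follow (∗), whether or not $d(e)$ is certain. This run does not depend on $\lambda$. It agrees with the actual run at least until a step for $W_e$ first finishes.

Let $w=NML/256$. Call level $\ell$ *complete* if a step for $W_{x_{\ell,2^\ell}}$ finishes within the first $w$ advances of the idealized run. If the scheduler succeeds with work at most $w$, then $\lambda$ is complete. We show that the expected number of complete levels is at most $L/2$. From now on, we refer to the idealized run.

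*Tests.* An *$\ell$-test of $i$* is the $m_\ell$-th advance of a step for $W_i$. Let $n_\ell$ be the number of $\ell$-tests among the first $w$ advances. A step that is advanced $h$ times contributes one test for each level with $m_\ell\le h$, and these $m_\ell$ sum to at most $2h$. Therefore,

$$\sum_\ell n_\ell\,m_\ell\le2w.\tag{4}$$

Let $\tau_{\ell,j}$ be the number of the advance at which a step for $W_{x_{\ell,j}}$ first finishes, and let $\tau_{\ell,0}=0$. If $\tau_{\ell,j}$ exists, then this advance is an $\ell$-test of $x_{\ell,j}$, and $\tau_{\ell,j-1}<\tau_{\ell,j}$. Let $T_{\ell,j}$ be the number of $\ell$-tests in the interval $(\tau_{\ell,j-1},\tau_{\ell,j}]$. We set $T_{\ell,j}=\infty$ if $\tau_{\ell,j}$ does not exist. We claim that

$$\Pr[\,T_{\ell,j}\le N/16\,]\le1/8.\tag{5}$$

Condition on all chosen numbers except $x_{\ell,j},\dots,x_{\ell,2^\ell}$. Consider the *reference run*, in which the $W_i$ with $i$ among the fixed numbers follow (∗), while all other $W_i$ report their heads forever. The conditioning determines this run.

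No step for $W_{x_{\ell,j'}}$ with $j'>j$ can finish before one for $W_{x_{\ell,j}}$ has. Hence, the idealized run agrees with the reference run up to advance $\tau_{\ell,j}$, except for the answer to that advance. If $T_{\ell,j}\le N/16$, then $x_{\ell,j}$ is thus the subject of one of the first $\lfloor N/16\rfloor$ $\ell$-tests after $\tau_{\ell,j-1}$ in the reference run. These tests concern a fixed set of at most $N/16$ numbers, whereas $x_{\ell,j}$ is uniform over more than $N/2$ numbers. This proves (5).

*Counting complete levels.* Call level $\ell$ *lucky* if $\sum_jT_{\ell,j}\le2^\ell N/32$. In this case, at least $2^\ell/2$ indices $j$ satisfy $T_{\ell,j}\le N/16$. By (5), the expected number of such indices is at most $2^\ell/8$. By Markov's inequality, a level is lucky with probability at most $1/4$.

A complete level that is not lucky has $n_\ell>2^\ell N/32$, that is, $n_\ell m_\ell>NM/32$. By (4), there are at most $64w/(NM)=L/4$ such levels. So the expected number of complete levels is at most $L/4+L/4$.

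Since $\lambda$ is independent of the idealized run, it is complete with probability at most $1/2$. The work of the scheduler thus exceeds $w$ with probability at least $1/2$. This remains true after averaging over its random bits. Hence, on some program of the family, its expected work is at least

$$\frac w2=\frac{NL}{1024}\cdot2M\ \ge\ \frac{k\,(\log k-2)}{2048}\cdot\mathrm{opt}(P).$$

As $M$ can be arbitrarily large, so can $\mathrm{opt}(P)$. ∎

**Proof of Theorem 10.** Suppose that such an algorithm exists. Let $\varphi$ be a CNF formula with $n\ge2$ variables and $m\ge1$ clauses, none of them tautological. Let $h=\lceil n/(2c)\rceil$ and $r=n-h\ge h$. Write assignments as pairs $(v,y)$ with $v\in\{0,1\}^h$ and $0\le y<2^r$.

*The program.* For each $v$, we use a predicate $p_v$ of arity $r+1$. For $0\le y\le2^r$, we write $p_v(y)$ for the atom whose arguments are the binary digits of $y$. Position $0$ holds the leading digit, and positions $1,\dots,r$ correspond to the last $r$ variables of $\varphi$. The program $P$ contains, for each $v$, the rules

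$$p_v(0),\qquad p_v(Y_0,\dots,Y_r)\leftarrow p_v(Y_0,\dots,Y_r)\wedge\neg\mathit{stop},\qquad \mathit{stop}\leftarrow\neg p_v(2^r).$$

In addition, for each $v$, each clause, and each $0\le j\le r$, it contains a specialization of

$$p_v(Y_0,\dots,Y_{j-1},1,0,\dots,0)\leftarrow p_v(Y_0,\dots,Y_{j-1},0,1,\dots,1)\wedge\neg\mathit{stop}.$$

To obtain it, replace $Y_0$, if present, by $0$. Replace each other $Y_i$ whose variable occurs in the clause by the value falsifying the corresponding literal. Omit the rule if $v$ or one of the displayed constants in the body satisfies the clause.

These rules have at most $m$ instances with body atom $p_v(y)$, all with head $p_v(y+1)$. They have one exactly if $y<2^r$ and $(v,y)$ falsifies $\varphi$.

The rules with head predicate $p_v$, other than the fact, form a component $W_v$. The components $W_v$ and the rules for $\mathit{stop}$ form a block. So $k=2^{h+1}$, $z=\mathrm{poly}(n,m)$ and $|P|=2^h\,\mathrm{poly}(n,m)$.

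*Case $\varphi$ is satisfiable.* Let $(v,y)$ satisfy $\varphi$. Take a sequence that starts with the facts, $W_v$, and the rule $\mathit{stop}\leftarrow\neg p_v(2^r)$. The second call for $W_v$ generates at most $(m+1)2^r$ instances and does not derive $p_v(2^r)$. So $\mathit{stop}$ becomes certain, and every remaining step has work at most $3$. Hence, $\mathrm{opt}(P)=O(m2^r)$. With $\gamma=\varepsilon/(2c)$, the algorithm halts within

$$\big(2^{(1-\varepsilon)h+r}+2^{ch}\big)\,\mathrm{poly}(n,m)\ \le\ T:=2^{(1-\gamma)n}\,q(n,m)$$

steps, for a fixed polynomial $q$.

*Case $\varphi$ is unsatisfiable.* The set of all atoms $p_v(y)$ with $0\le y\le2^r$ is then a stable model of $P$. It has more than $2^n$ elements, and each of them must occur in any ground program having this stable model. So the algorithm needs more than $2^n$ steps.

We can now decide satisfiability. If $T\ge2^n$, we try all assignments. Otherwise, we build $P$, run the algorithm for $T$ steps, and accept exactly if it halts. This takes time $2^{(1-\gamma)n}\mathrm{poly}(n,m)$, contradicting SETH. ∎

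**Proof of Proposition 11.** The proofs of Theorems 6 and 7 use three properties of the quantity being counted:

1. From a finite state, it is finite exactly if the call has finitely many instances.
2. From a sound state, it is at most as large for the first call as for the second.
3. For the second call, it does not increase along $\preceq$.

We verify them for partial matches. Property 1 holds because every instance gives a partial match, and finitely many atoms admit only finitely many partial matches.

For Property 2, take a partial match of the first call. Its positive atoms belong to $I^*\subseteq J^*$. Each of them is in $H(D^*)$ for $D=C$ or for a component $D$ on which $C$ depends positively. By Proposition 2, readiness and soundness, it belongs to $J\cup H(G)$. By (1), the negated atoms lie outside $J^*$ and hence outside $I\cup H(F)$. So we have a partial match of the second call.

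For Property 3, let $K\preceq K'$ and take a partial match of the second call from $K'$. By (2) and $G'\subseteq G$, its positive atoms belong to $J\cup H(G)$. Its negated atoms lie outside $I'\cup H(F')\supseteq I\cup H(F)$. So it is a partial match of the second call from $K$. ∎

**Proof of Proposition 12.** Suppose that a step $(F,G)$ for a component has finished in the new loop. All instances in $G$ are then stored. By Propositions 2 and 3, later steps for this component generate only instances in $G$. Hence, all steps in Line 9 finish, and they generate no new instance.

For any sequence, reordering its blocks topologically leaves all its steps unchanged. So we may restrict attention to sequences that follow the order of blocks used in Line 3. For these, the proofs of (3) and of Theorem 6(b) and (c) apply as before.

Let $\sigma$ attain $s(\mathcal B)$, and let $C_j$ be a component of $\mathcal B$. Once the state is $\succeq K_{j-1}$, every instance generated for $C_j$ belongs to $G_j$, by Lemma 13 and Proposition 2. From then on, the step for $C_j$ is abandoned at most $|G_j|$ times. So within $1+|G_j|$ rounds, either the loop ends or the state becomes $\succeq K_j$. Starting from (3), all components of $\mathcal B$ are therefore done after at most $s(\mathcal B)$ rounds. Each round generates at most $k$ new instances. ∎
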